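# A fourth-root barrier for smooth conservative approximations to joint chance-constrained programs

Claude

*Autonomous unpublished manuscript*

A Joint Chance-Constrained Program (JCCP) is often solved by replacing the indicator of constraint violation with a smooth upper bound and computing a local solution. This article determines how accurate such solutions can be in the worst case. Let the upper bound be any function of the $m\ge 3$ constraint values, chosen independently of the distribution, whose gradient is $L$-Lipschitz with respect to the maximum norm, where $L\ge\log(m+1)$. It is shown that, for some two-variable linear JCCP that is equivalent to a linear program, the approximation is infeasible or has a local minimizer whose optimality gap is at least a constant times $(\log(m+1)/L)^{1/4}$. The exponent $1/2$ is attainable on the same class for global minimizers, and for a single constraint. Under regularity conditions, the logarithm-sum-exponential approximation of Hu, Hong, and Zhang attains the fourth-root bound when $\varepsilon=\kappa^{1/3}$, where $\kappa=\mu\log(m+1)$ and $\mu$ is the smoothing parameter. Treating $\varepsilon$ as a decision variable worsens the worst-case error of its stationary points from order $\kappa^{1/3}$ to order $\kappa^{1/4}$.

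**Keywords:** Joint chance-constrained program, smoothing, lower bound, local minimizer

## 1. Introduction

Many decisions must meet several uncertain requirements at once. A grid operator must keep every line within its capacity, a distributor must cover the demand of every store, and a pension fund must pay its liabilities in every year. Asking that all requirements hold together with high probability leads to the problem

$$
\underset{\mathbf x\in X}{\text{minimize}}\ \ h(\mathbf x),\qquad\text{subject to}\ \ p(\mathbf x):=\Pr\{c(\mathbf x,\boldsymbol\xi)>0\}\le\alpha, \tag{1}
$$

where $c=\max\{c_1,\ldots,c_m\}$ and $\boldsymbol\xi$ is a random vector. Throughout, $X\subset\Re^d$ is convex and compact, $h$ and the $c_i$ are convex and continuously differentiable in $\mathbf x$, and $0<\alpha\le1/2$. We write $\mathbf c=(c_1,\ldots,c_m)$ and denote the optimal value by $\nu$. For $m>1$, Problem (1) is a Joint Chance-Constrained Program (JCCP); see Prékopa (2003) and Nemirovski and Shapiro (2006) for background.

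Hong *et al.* (2011) replaced the indicator in Problem (1) by a ramp of width $\varepsilon$ and solved the resulting problem by Sequential Convex Approximation (SCA). Hu *et al.* (2013) smoothed both the ramp and the maximum with a logarithm-sum-exponential function with parameter $\mu$. They then enlarged the feasible set by making $\varepsilon$ a decision variable. Other smooth conservative approximations were developed by Shan *et al.* (2014) and Geletu *et al.* (2017). Peña-Ordieres *et al.* (2020) and Kannan and Luedtke (2021) smooth the indicator but keep the maximum. Van Ackooij *et al.* (2023) prove gradient consistency for a regularization based on the Moreau envelope.

These approximations are generally non-convex, so algorithms deliver local minimizers or Karush–Kuhn–Tucker (KKT) points. The works above give conditions for convergence as the smoothing vanishes. Less smoothing means more curvature, and curvature limits the steps of a smooth solver. In this article we ask how much curvature is needed to make *every local solution* accurate. We obtain three results, in which $\kappa=\mu\log(m+1)$.

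1. For $m\ge3$, every conservative function of the constraint values with curvature $L\ge\log(m+1)$ has worst-case local error at least of order $(\log(m+1)/L)^{1/4}$. This holds on linear JCCPs whose probability function is affine (Theorem 1).
2. Under bounded gradients, a smooth distribution function, and a constraint qualification, the approximation of Hu *et al.* (2013) with $\varepsilon=\kappa^{1/3}$ attains this order (Theorem 2). Hence no other smoothing function of this kind improves it by more than a constant factor, in either $m$ or $L$.
3. If $\varepsilon$ is a decision variable, $m\ge3$, and the density of $c$ near zero is also bounded below, the worst-case error of KKT points has exact order $\kappa^{1/4}$. Adding the constraint $\varepsilon\ge\kappa^{1/3}$ restores the order $\kappa^{1/3}$ (Theorem 3).

The closest earlier lower bounds concern function values. Bentkus (1990) identified the logarithmic cost of smoothing the maximum norm. Epasto *et al.* (2020) and Samakhoana and Grimmer (2025) showed that the logarithm-sum-exponential function is optimal up to a constant among convex smoothings of the maximum. In our setting, function values can be approximated to order $(\log(m+1)/L)^{1/2}$, so bounds of that kind cannot yield the fourth root. To our knowledge, no lower bound for the local solutions of all smooth conservative approximations was previously available.

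Section 2 reviews the approximations and a gap in their analysis. Section 3 establishes the lower bound, and Section 4 analyzes the logarithm-sum-exponential approximation. Section 5 concludes, and the Appendix contains the longer proofs.

## 2. Background

### 2.1. *Smooth surrogates*

We call a differentiable function $\phi:\Re^m\to\Re$ an *$L$-smooth surrogate* if, for all $\mathbf y$ and $\mathbf y'$,

$$
\phi(\mathbf y)\ge 1\{\max_i y_i>0\}\quad\text{and}\quad\|\nabla\phi(\mathbf y)-\nabla\phi(\mathbf y')\|_1\le L\|\mathbf y-\mathbf y'\|_\infty .
$$

No monotonicity, symmetry, or convex decomposition is required. The maximum norm is natural here, because bounds on the individual gradients $\nabla_xc_i$ bound the change of $\mathbf c$ in that norm. Each surrogate gives the conservative approximation

$$
(\mathrm P_\phi)\qquad\underset{\mathbf x\in X}{\text{minimize}}\ \ h(\mathbf x),\qquad\text{subject to}\ \ p_\phi(\mathbf x):=E[\phi(\mathbf c(\mathbf x,\boldsymbol\xi))]\le\alpha .
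$$

Let $H(\mathbf y)=\mu\log[1+\sum_i\exp(y_i/\mu)]$, and let $\mathbf 1$ be the vector of ones. The surrogate of Hu *et al.* (2013) is

$$
\phi_{t,\mu}(\mathbf y)=t^{-1}[H(\mathbf y+t\mathbf 1)-H(\mathbf y)+\kappa],\qquad t>0 .
$$

Since $\nabla H$ is $1/\mu$-Lipschitz in the above norms (Nesterov, 2005), we may take $L=2/(t\mu)$. Put $\Pi_t(y)=[y+t]^+-[y]^+$. The bounds $[\max_iy_i]^+\le H(\mathbf y)\le[\max_iy_i]^++\kappa$ give

$$
\Pi_t(\max_iy_i)\le t\,\phi_{t,\mu}(\mathbf y)\le\Pi_t(\max_iy_i)+2\kappa. \tag{2}
$$

Write $p_{t,\mu}$ for $p_{\phi_{t,\mu}}$, and define

$$
P(\mathbf x,s)=\Pr\{c(\mathbf x,\boldsymbol\xi)>s\},\qquad g(\mathbf x,t)=\int_0^t[P(\mathbf x,-s)-\alpha]\,ds,
$$

$$
\bar g(\mathbf x,t)=E[H(\mathbf c+t\mathbf 1)-H(\mathbf c)]+\kappa-\alpha t .
$$

Both $g$ and $\bar g$ are convex in $t$. Moreover, $\bar g(\mathbf x,0)=\kappa$, and $\bar g=t(p_{t,\mu}-\alpha)$ for $t>0$. By Equation (2),

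$$
g(\mathbf x,t)\le\bar g(\mathbf x,t)\le g(\mathbf x,t)+2\kappa. \tag{3}
$$

Following Hu *et al.* (2013), Problem $(\mathrm P_\mu)$ minimizes $h$ over $X$ subject to $\bar g(\mathbf x,\varepsilon)\le0$ for a fixed $\varepsilon$. Problem $(\mathrm P^o_\mu)$ minimizes $h$ over $\mathbf x\in X$ and $t\ge0$ subject to $\bar g(\mathbf x,t)\le0$. Each step of their Algorithm Smooth-SCA minimizes $h$ over a convex subset of the feasible set that contains the current iterate.

### 2.2. *Limitations of the existing analysis*

KKT points depend on gradients, which Equation (3) does not control. Proposition A1 of Hu *et al.* (2013) asserts that, under the smoothness assumptions of Hong *et al.* (2011), every limit of $\nabla p_{t,\mu}(\mathbf x)$ as $t,\mu\searrow0$ equals $\nabla p(\mathbf x)$. Its proof exchanges a limit and a gradient, and the assertion can fail.

**Example 1.** Let $X=[-1,1]$, $\alpha=1/2$, and $c_i=x+\xi_i$ for $i=1,2$. Let $\xi_1$ be uniform on $[-4,4]$, and let $\xi_2=\xi_1-1\{\xi_1<0\}$. The second constraint is redundant, so $c=x+\xi_1$ and the smoothness assumptions hold. With $\sigma(w)=1/(1+e^{-w})$, substituting $w=\mu^{-1}\xi_1+\log(1+e^{(\xi_2-\xi_1)/\mu})$ separately on $\{\xi_1<0\}$ and $\{\xi_1\ge0\}$ gives

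$$
\lim_{\mu\searrow0}p_{\mu,\mu}'(0)=\frac18\left(1-\int_0^{\log2}[\sigma(w+1)-\sigma(w)]\,dw\right)<\frac18=p'(0).
$$

The smoothed constraint responds to the gaps between the $c_i$, although Problem (1) depends only on their maximum. We next show that every surrogate has this defect, and we quantify it.

## 3. A lower bound for smooth approximations to a JCCP

### 3.1. *Flat instances and the lower bound*

We call an instance of Problem (1) *flat* if it has the following form. The decision is $\mathbf x=(z,v)\in X=[-1,1]^2$, and $h=-v-\rho z$ for some $\rho\in[0,1]$. The constraints are $c_i=a_iz+v+b_i$, with random coefficients $|a_i|\le1$ and $|b_i|\le5$. Finally,

$$
P(\mathbf x,s)=\alpha\left(1+\frac{v-s}4\right)\qquad\text{for all }\mathbf x\in X,\ |s|\le1. \tag{4}
$$

The chance constraint of a flat instance is simply $v\le0$, so the instance is a linear program with $\nu=-\rho$.

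Fix $m$ and $\alpha$. Let $e_{\rm glob}(\phi)$ be the supremum of $h(\mathbf x)-\nu$ over all flat instances and all global minimizers $\mathbf x$ of Problem $(\mathrm P_\phi)$. Define $e_{\rm loc}(\phi)$ in the same way with local minimizers. Both are set to $+\infty$ if Problem $(\mathrm P_\phi)$ is infeasible for some flat instance. Clearly, $e_{\rm glob}\le e_{\rm loc}$.

**Theorem 1.** *Let $m\ge3$, and let $\phi$ be an $L$-smooth surrogate.*

(a) *If $e_{\rm glob}(\phi)<\delta/48$ for some $\delta\in(0,1/10]$, then*

$$
e_{\rm loc}(\phi)\ge10^{-6}\min\left\{1,\ \frac1\delta\sqrt{\frac{\log(m+1)}L}\right\}.
$$

(b) *In all cases, $e_{\rm loc}(\phi)\ge10^{-6}\min\{1,(\log(m+1)/L)^{1/4}\}$.*

Part (a) describes a trade-off: at a given curvature, better global minimizers force worse local ones. For an extreme case, let $k(u)=[1-|u|]^+$ be the triangular density, let $K$ be its distribution function, and let $\ell(\mathbf y)=\mu\log\sum_i\exp(y_i/\mu)$. Composing a smooth step with $\ell$, as in Chernozhukov *et al.* (2013), gives the surrogate

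$$
\phi(\mathbf y)=K(1+2\ell(\mathbf y)/\kappa),\qquad L=[4+2\log(m+1)]/\kappa^2 .
$$

It vanishes when $\max_iy_i\le-2\kappa$. For small $\kappa$, therefore, $e_{\rm glob}\le2\kappa=O(\sqrt{\log(m+1)/L})$. Yet part (a) with $\delta=100\kappa$ shows that $e_{\rm loc}$ stays above a positive constant as $\mu\searrow0$.

The proof of Theorem 1 has three steps. We show that a smooth function barely distinguishes one constraint from the average of all of them. We then place a kink that exploits this fact inside a flat instance. Finally, we show that the kink creates a barrier in the feasible set.

### 3.2. *Response of a smooth function to a single constraint*

Let $\mathbf e_i$ be the $i$th unit vector, and let $I$ be uniform on $\{1,\ldots,m\}$.

**Lemma 1.** *Let $m\ge3$, and let $\phi$ be an $L$-smooth surrogate. For all $u,a\in\Re$,*

$$
\left|E[\phi(u\mathbf 1+a\mathbf e_I)]-\phi((u+a/m)\mathbf 1)\right|\le\frac{18La^2}{\log(m+1)}.
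$$

The lemma improves the Taylor estimate by a factor of order $\log m$ without using convexity. It is a quantitative relative of Hájek's (1998) results on the flatness of smooth functions on the sequence space $c_0$. Its proof, in Section A1, uses symmetrization and geometrically growing groups of coordinates. Samakhoana and Grimmer (2025) use these two devices for convex functions.

### 3.3. *Hiding a kink in a flat instance*

Fix $\delta\in(0,1/10]$ and $J\in(0,1/2]$, and put $r=J\delta$. Let $T$ and $T'$ have density $k$, and let $\zeta$ be uniform on $[-r,r]$. These variables and $I$ are independent. We call the random lines

$$
l_1(z)=\delta T+J(z-\zeta),\qquad l_2(z)=\delta T-J(z-\zeta)
$$

the *shallow pair*. Their maximum has a kink near $z=0$. The next lemma, proved in Section A2, supplies further scenarios that exactly cancel the effect of this kink on the distribution function.

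**Lemma 2.** *There is a random ordered pair of lines, called the background pair, with slopes in $[-1,1]$ and intercepts in $[-4,4]$, that has the following properties.*

(a) *Its pair of values at $z$ has the same distribution as its pair of values at $-z$.*

(b) *If $(l_1,l_2)$ is the shallow pair with probability $\delta/208$ and the background pair otherwise, then*

$$
\Pr\{\max\{l_1(z),l_2(z)\}\le s\}=(s+4)/8\qquad\text{whenever }|z|+|s|\le4 .
$$

We now define a random vector $\mathbf Y(z)\in\Re^m$. With probability $1-2\alpha$, all its components equal $-4$. With probability $2\alpha$, we draw $(l_1,l_2)$ from the mixture in Lemma 2 and set

$$
\mathbf Y(z)=l_1(z)\mathbf 1+[l_2(z)-l_1(z)]\mathbf e_I .
$$

Thus $l_2$ occupies one random position and $l_1$ occupies the others. We also define $\mathbf Y_0=B\mathbf 1$, where $B$ is uniform on $[-4,4]$ with probability $2\alpha$ and equals $-4$ otherwise. For $\mathbf W=\mathbf Y_0$, and for $\mathbf W=\mathbf Y(z)$ with $|z|\le1$, we have

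$$
\Pr\{\max_iW_i>s\}=\alpha(1-s/4),\qquad|s|\le3. \tag{5}
$$

The *hard instance* is

$$
\mathbf c(\mathbf x,\boldsymbol\xi)=\mathbf Y(z)+(v+\delta T')\mathbf 1,\qquad\rho=J/2000 .
$$

It is flat by Equation (5), because $T'$ has mean zero and is independent of $\mathbf Y$.

### 3.4. *Spurious local minimizers*

For $\mathbf W$ satisfying Equation (5) and $|v|\le3$, the excess of the surrogate over the true probability is

$$
Q_{\mathbf W}(v)=E[\phi(\mathbf W+v\mathbf 1)]-\alpha(1+v/4)\ge0 .
$$

Put $\eta=Jr/800$. The following lemma is proved in Section A3.

**Lemma 3.** *Let $m\ge3$, and let $\phi$ be an $L$-smooth surrogate. Suppose that*

$$
J\le\frac1{120\,\delta}\sqrt{\frac{\log(m+1)}L} \tag{6}
$$

*and*

$$
\int_{-2\delta}^{2\delta}Q_{\mathbf W}(v)\,dv\le\frac{\alpha\delta^2}{32}\qquad\text{for }\mathbf W=\mathbf Y(-r),\ \mathbf Y(r),\ \mathbf Y_0. \tag{7}
$$

*Then, on the hard instance, $p_\phi(r,-\delta/4)<\alpha$, and $p_\phi(-r,v+\eta)<p_\phi(r,v)$ for all $v\in[-\delta/4,0]$.*

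The true feasible set has a horizontal upper boundary. By Lemma 3, the boundary of the approximation drops by at least $\eta$ between $z=-r$ and $z=r$. Such a drop traps descent methods.

**Lemma 4.** *Consider the hard instance and a compact set $\Phi\subset X\cap\{v\le0\}$. Suppose that $(r,b)$ is the highest point of $\Phi$ on the line $z=r$ and that $\mathbf x_0=(-r,b+\eta)\in\Phi$. Then $h$ has a local minimizer on $\Phi$ with $h-\nu\ge J/4000$. The same inequality holds along every continuous path in $\Phi\cap\{h\le h(\mathbf x_0)\}$ that starts at $\mathbf x_0$.*

**Proof.** Since $\eta>2\rho r$, every point of $\Phi$ with $z=r$ has $h\ge h(r,b)>h(\mathbf x_0)$. Hence the paths in question stay in $\{z<r\}$. Likewise, a minimizer of $h$ on $\Phi\cap\{z\le r\}$ has $z<r$, so it is a local minimizer on $\Phi$. Every point of $\Phi$ with $z<r$ satisfies $h-\nu\ge\rho(1-r)\ge J/4000$. ■

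**Proof of Theorem 1.** (a) Let $J$ be the smaller of $1/2$ and the right-hand side of Equation (6). Suppose that Equation (7) fails for one of the three vectors $\mathbf W$. Consider the flat instance with $\rho=0$ and $\mathbf c=\mathbf W+(v+U)\mathbf 1$, where $U$ is independent and uniform on $[-3\delta,3\delta]$. For $v\in[-\delta,0]$,

$$
p_\phi(z,v)\ge\alpha\left(1+\frac v4\right)+\frac1{6\delta}\int_{-2\delta}^{2\delta}Q_{\mathbf W}(w)\,dw>\alpha\left(1+\frac v4+\frac\delta{192}\right).
$$

Points with $v>0$ are also infeasible, so no point with $v\ge-\delta/48$ is feasible. This contradicts $e_{\rm glob}(\phi)<\delta/48$. Hence Equation (7) holds.

Let $\Phi$ be the feasible set of Problem $(\mathrm P_\phi)$ on the hard instance. By Lemma 3, its highest point $(r,b)$ on the line $z=r$ has $b\in[-\delta/4,0]$, and $(-r,b+\eta)\in\Phi$. Lemma 4 gives $e_{\rm loc}(\phi)\ge J/4000$, which implies the claim.

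(b) Let $\gamma=\min\{1,(\log(m+1)/L)^{1/4}\}$ and $\delta=\gamma/10$. Either $e_{\rm glob}(\phi)\ge\gamma/480$, or part (a) gives $e_{\rm loc}(\phi)\ge10^{-6}\gamma$. ■

## 4. Accuracy of the logarithm-sum-exponential approximation

We return to the general Problem (1), with any $d$ and $m$. Let $A\ge1$ be a constant.

**Assumption 1.** The diameter of $X$, $\|\nabla h\|$, and all $\|\nabla_xc_i\|$ are at most $A$ on $X$.

**Assumption 2.** On $X\times[-1,1]$, the function $P$ is continuously differentiable, $|\partial_sP|\le A$, and

$$
\|\nabla_xP(\mathbf x,s)-\nabla_xP(\mathbf x',s')\|\le A(\|\mathbf x-\mathbf x'\|+|s-s'|).
$$

**Assumption 3.** For every feasible $\mathbf x$ there is an $\mathbf x^\circ\in X$ with $p(\mathbf x)+\nabla p(\mathbf x)^{\rm T}(\mathbf x^\circ-\mathbf x)\le\alpha-1/A$.

These assumptions allow $p$ to be non-convex. We therefore measure the error of a feasible point by the residual

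$$
R(\mathbf x)=\max\{\nabla h(\mathbf x)^{\rm T}(\mathbf x-\mathbf x'):\ \mathbf x'\in X,\ p(\mathbf x)+\nabla p(\mathbf x)^{\rm T}(\mathbf x'-\mathbf x)\le\alpha\}.
$$

It is non-negative, and under Assumption 3 it vanishes exactly at the KKT points of Problem (1). Flat instances satisfy all three assumptions with $A=4/\alpha$, and for them $R(\mathbf x)=h(\mathbf x)-\nu$.

### 4.1. *Fixing $\varepsilon$*

The following estimate is proved in Section A4.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $\kappa\le t\le1/2$. For all $\mathbf x,\mathbf x'\in X$,*

$$
[\nabla p_{t,\mu}(\mathbf x)-\nabla p(\mathbf x)]^{\rm T}(\mathbf x'-\mathbf x)\le15A^5\left(t+\sqrt{\kappa/t}\right).
$$

At an interior point of $X$, the estimate applies in all directions. Under Assumptions 1 and 2, the gradient convergence that fails in Example 1 therefore holds at such points if, in addition, $\mu/t\to0$.

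**Theorem 2.** *Suppose that Assumptions 1 to 3 hold and that $\kappa\le\varepsilon\le1/2$. Every KKT point $\mathbf x$ of Problem $(\mathrm P_\mu)$ satisfies*

$$
R(\mathbf x)\le34A^8\left(\varepsilon+\sqrt{\kappa/\varepsilon}\right).
$$

**Proof.** Put $\omega=17A^5(\varepsilon+\sqrt{\kappa/\varepsilon})$ and $\theta=A\omega$. We show that $R(\mathbf x)\le2A^2\theta$. Since $R\le A^2$, we may assume $\theta\le1/2$.

Equation (3) gives $p_{\varepsilon,\mu}\le p+A\varepsilon/2+2\kappa/\varepsilon$. Let $\lambda\ge0$ be the multiplier of the constraint $p_{\varepsilon,\mu}\le\alpha$. By the KKT conditions and Proposition 1, for all $\mathbf x'\in X$,

$$
\begin{aligned}
\nabla h(\mathbf x)^{\rm T}(\mathbf x-\mathbf x')&\le\lambda[p_{\varepsilon,\mu}(\mathbf x)-\alpha+\nabla p_{\varepsilon,\mu}(\mathbf x)^{\rm T}(\mathbf x'-\mathbf x)]\\
&\le\lambda[p(\mathbf x)-\alpha+\nabla p(\mathbf x)^{\rm T}(\mathbf x'-\mathbf x)+\omega].
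\end{aligned}
$$

Let $\mathbf x^*$ attain $R(\mathbf x)$, and take $\mathbf x'=(1-\theta)\mathbf x^*+\theta\mathbf x^\circ$. The last bracket is at most $-\theta/A+\omega=0$. Hence $(1-\theta)R(\mathbf x)\le\theta A^2$. ■

Theorems 1 and 2 match on flat instances. In the next statement, $\asymp$ denotes equality up to positive factors that depend only on $\alpha$.

**Corollary 1.** *There is an $\varepsilon_0>0$, depending only on $\alpha$, such that the following hold for all $m\ge3$.*

(a) *If $\sqrt\kappa\le\varepsilon\le\varepsilon_0$, then $e_{\rm glob}(\phi_{\varepsilon,\mu})\asymp\varepsilon$ and $e_{\rm loc}(\phi_{\varepsilon,\mu})\asymp\varepsilon+\sqrt{\kappa/\varepsilon}$.*

(b) *If $L\ge2\varepsilon_0^{-4}\log(m+1)$, then*

$$
\inf\{e_{\rm loc}(\phi):\phi\text{ is an }L\text{-smooth surrogate}\}\asymp\left(\frac{\log(m+1)}L\right)^{1/4}.
$$

*This order is attained by $\phi_{\varepsilon,\mu}$ with $\varepsilon=\kappa^{1/3}=(2\log(m+1)/L)^{1/4}$.*

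**Proof.** By Equations (3) and (4), feasible points have $v\le-\varepsilon/2$, and points with $v\le-9\varepsilon/\alpha$ are strictly feasible. This gives the order of $e_{\rm glob}$. Theorem 1(a), with $\delta=500\varepsilon/\alpha$ and $L=2/(\varepsilon\mu)$, then gives the lower bound on $e_{\rm loc}$.

Wherever the constraint is active, $v>-1$ and $\partial_vp_{\varepsilon,\mu}>0$. Local minimizers are therefore KKT points, and Theorem 2 gives the upper bound. For part (b), the stated parameters satisfy $2/(\varepsilon\mu)=L$, so we combine part (a) with Theorem 1(b). ■

The fourth root is a cost of smoothing a *joint* constraint. For $m=1$, the surrogate $K(1+2y/\delta)$ with $\delta\le1$ has $L=4/\delta^2$, and $p_\phi$ is an average of $P(\cdot,s)$ over $s\in[-\delta,0]$. Its value and gradient errors are both $O(\delta)$. The proof of Theorem 2 then gives $R=O(L^{-1/2})$.

### 4.2. *Treating $\varepsilon$ as a decision variable*

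To locate the value of $t$ that Problem $(\mathrm P_\mu^o)$ selects, we need a lower bound on the density. Flat instances satisfy it with $A=4/\alpha$.

**Assumption 4.** For every feasible $\mathbf x$ and $s\in[-1,0]$, we have $\partial_sP(\mathbf x,s)\le-1/A$.

**Theorem 3.**

(a) *Suppose that Assumptions 1 to 4 hold. There are $C,\kappa_0>0$, depending only on $A$, such that for $\kappa\le\kappa_0$ every KKT point $(\mathbf x,t)$ of Problem $(\mathrm P_\mu^o)$ satisfies $R(\mathbf x)\le C\kappa^{1/4}$.*

(b) *Under the same conditions, if $t\ge0$ is replaced by $t\ge\kappa^{1/3}$, then every KKT point satisfies $R(\mathbf x)\le C\kappa^{1/3}$.*

(c) *Let $m\ge3$, and let $\kappa$ be sufficiently small in terms of $\alpha$. There is a flat instance on which the global minimizers of Problem $(\mathrm P_\mu^o)$ satisfy $h-\nu\le4\sqrt{\kappa/\alpha}$, whereas some local minimizer satisfies*

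$$
h-\nu\ge10^{-9}(\alpha\kappa)^{1/4}.
$$

*From a suitable feasible starting point, all iterates of Algorithm Smooth-SCA satisfy the latter inequality.*

The proof is in Section A5. Optimizing over $t$ balances the value errors $t$ and $\kappa/t$, and so selects $t$ of order $\sqrt\kappa$. Local solutions are governed by the gradient error $\sqrt{\kappa/t}$, which calls for a larger $t$. In terms of $L=2/(t\mu)$, the worst-case error of Problem $(\mathrm P_\mu^o)$ has order $(\log(m+1)/L)^{1/6}$. The single bound on $t$ in part (b) recovers the optimal exponent $1/4$ and keeps every SCA subproblem convex.

## 5. Conclusions

For $m\ge3$, making all local solutions of a smooth conservative approximation accurate to a small tolerance $e$ requires curvature of order $e^{-4}\log m$, even for JCCPs that are linear programs. Under Assumptions 1 to 3, the surrogate of Hu *et al.* (2013) attains this order with $\varepsilon=\kappa^{1/3}$. The formulation that optimizes over $\varepsilon$ does not.

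These are worst-case statements about orders. The hard instances depend on the smoothing parameters, and the constants are far from optimized. The starting point in Theorem 3(c) is not the conditional value-at-risk solution used by Hu *et al.* (2013). The lower bound does not cover $m=2$, non-conservative surrogates, or surrogates adapted to the distribution. It also does not cover smoothing in the decision space, such as the mollifiers of Ermoliev *et al.* (1995).

## Appendix

### A1: Proof of Lemma 1

Averaging $\phi$ over all permutations of its arguments preserves $L$-smoothness and both terms in the statement. We may thus assume that $\phi$ is symmetric, so that $\nabla\phi(u\mathbf 1)$ is a multiple of $\mathbf 1$. The function

$$
f(\mathbf y)=\phi(u\mathbf 1+\mathbf y)-\phi(u\mathbf 1)-\nabla\phi(u\mathbf 1)^{\rm T}\mathbf y
$$

is symmetric and satisfies $f(\mathbf 0)=0$ and $\|\nabla f(\mathbf y)\|_1\le L\|\mathbf y\|_\infty$. The quantity to be bounded is $|f(a\mathbf e_1)-f(a\mathbf 1/m)|$, and $|f(a\mathbf 1/m)|\le La^2/(2m^2)$.

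Let $n=\lfloor\log_2(m+1)\rfloor-1\ge1$. Choose disjoint blocks of indices $B_0=\{1\},B_1,\ldots,B_n$ with $|B_j|=2^j$. Let $\mathbf w$ equal $a(n-j)/n$ on $B_j$ and zero outside the blocks. We consider the segment from $\mathbf 0$ to $\mathbf w$, with $j_0=0$, and the segment from $a\mathbf e_1$ to $\mathbf w$, with $j_0=1$.

A point $\mathbf y$ of either segment is constant on each block and has $\|\mathbf y\|_\infty\le|a|$. For $j_0\le j<n$, its values on $B_j$ and $B_{j+1}$ differ by at most $|a|/n$. Put

$$
D_j=\sum_{i\in B_j}\partial_if(\mathbf y),\qquad d_j=|D_j-D_{j+1}/2| .
$$

For all even $j\in[j_0,n)$ simultaneously, replace the two values on $B_j\cup B_{j+1}$ by their midpoint. This moves $\mathbf y$ by at most $|a|/(2n)$. At the new point the corresponding $d_j$ vanish, because a symmetric function has equal partial derivatives at equal coordinates. The pairs of blocks are disjoint, so the original $d_j$ with even $j$ sum to at most $L|a|/(2n)$. The same holds for odd $j$. Hence

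$$
\sum_{j=j_0}^{n-1}d_j\le L|a|/n .
$$

Iterating $|D_j|\le|D_{j+1}|/2+d_j$ and using $|D_n|\le L|a|$ gives

$$
|D_j|\le2^{j-n}L|a|+\sum_{i=j}^{n-1}2^{j-i}d_i .
$$

Since $\sum_{i\ge1}i2^{-i}=2$, the derivative of $f$ along either segment, parametrized by $[0,1]$, is at most

$$
|a|\sum_{j=j_0}^{n-1}\frac{n-j}n|D_j|\le|a|\left(\frac{2L|a|}n+2\sum_{i=j_0}^{n-1}d_i\right)\le\frac{4La^2}n
$$

in absolute value. Thus $|f(a\mathbf e_1)|\le8La^2/n$. Finally, $\log(m+1)<3n\log2$, so $8/n+1/(2m^2)\le18/\log(m+1)$. ■

### A2: Proof of Lemma 2

We construct a finite measure on pairs of lines and normalize it at the end. Give the shallow pair mass $\delta$. Its contribution to the event $\{\max\{l_1(z),l_2(z)\}\le s\}$ is

$$
S(z,s)=\frac\delta{2r}\int_{z-r}^{z+r}K\!\left(\frac{s-J|w|}\delta\right)dw .
$$

Subscripts denote partial derivatives. Since $r=J\delta$,

$$
S_z=\frac1{2J}\left[K\!\left(\frac{s-J|z+r|}\delta\right)-K\!\left(\frac{s-J|z-r|}\delta\right)\right].
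$$

The density $k$ is $1$-Lipschitz and takes values in $[0,1]$. Hence $S$ has a Lipschitz gradient and, almost everywhere,

$$
0\le S_s\le1,\qquad|S_z|\le J,\qquad|S_{ss}|\le1/\delta,\qquad|S_{zz}|\le1/\delta .
$$

Also, $S=0$ when $s-J|z|\le-2\delta$, and $S=\delta$ when $s-J|z|\ge2\delta$.

Let $\Theta$ be the continuously differentiable function that vanishes on $(-\infty,-2\delta]$ and has $\Theta''=3/\delta$ on $(-2\delta,2\delta)$ and $\Theta''=0$ elsewhere. Then $0\le\Theta'\le12$, and $\Theta(b)=12b$ for $b\ge2\delta$. Define

$$
G(z,s)=\Theta(s-Jz)+\Theta(s+Jz)-S(z,s)+2(s+4).
$$

Where $|s-J|z||<2\delta$, at least one of the $\Theta$-terms contributes $3(1-J^2)/\delta>2/\delta$ to $G_{ss}-G_{zz}$. Where $|s-J|z||>2\delta$, the function $S$ is locally constant. Both $\Theta$-terms always contribute non-negatively. Therefore,

$$
G_{ss}-G_{zz}\ge0\ \text{ a.e.},\qquad G_s\pm G_z\ge1-J>0,\qquad G(0,-4)=0 .
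$$

In the coordinates $u=s-z$ and $w=s+z$, the region $|z|+|s|\le4$ is the square $[-4,4]^2$. The last display says that $G_{uw}$, $G_u$, and $G_w$ are non-negative and that $G$ vanishes at the lower left corner. Thus $G$ is the distribution function of a measure on the square. This measure has density $G_{uw}$ in the interior, density $G_u$ on the edge $w=-4$, and density $G_w$ on the edge $u=-4$. Its mass is $112-\delta$, the value of $G$ at $(z,s)=(0,4)$.

Assign to each point $(b_1,b_2)$ of the square the lines $z+b_1$ and $-z+b_2$. Their maximum is at most $s$ exactly when $b_1\le s-z$ and $b_2\le s+z$. These pairs therefore contribute $G(z,s)$.

For each sign, add pairs consisting of two copies of the line $\pm Jz+b$, where $b\in[-4,4]$ has density $12-\Theta'(b)$. Each of these two families has mass $48$ and contributes $12(s\mp Jz+4)-\Theta(s\mp Jz)$.

The four contributions sum to $26(s+4)$, and the total mass is $208$. Let the background pair follow the normalized sum of the last three measures. Then (b) holds. Since $S$ is even in $z$, it still holds after we average the background distribution with its image under $z\mapsto-z$. This gives (a). ■

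### A3: Proof of Lemma 3

Averaging over $T'$ gives

$$
p_\phi(z,v)=\alpha\left(1+\frac v4\right)+\frac1\delta\int k\!\left(\frac{w-v}\delta\right)Q_{\mathbf Y(z)}(w)\,dw .
$$

For $z=\pm r$ and $|v|\le\delta$, Equation (7) and $Q_{\mathbf Y(z)}\ge0$ imply

$$
p_\phi(z,v)\le\alpha\left(1+\frac v4+\frac\delta{32}\right),\qquad\partial_vp_\phi(z,v)\le\frac{9\alpha}{32}. \tag{A1}
$$

The first inequality shows that $p_\phi(r,-\delta/4)<\alpha$.

Next we show that $\phi$ increases on average along the diagonal. Let $q(y)=\phi(y\mathbf 1)-1\{y>0\}\ge0$. For $|v|\le2\delta$ we have $Q_{\mathbf Y_0}(v)\ge(\alpha/4)\int_{-1}^1q$, so Equation (7) gives $\int_{-1}^1q\le\delta/32$. Put

$$
\psi(y)=E[\phi((y+\delta T+\delta T')\mathbf 1)].
$$

The density of $T+T'$ is $1$-Lipschitz, is supported on $[-2,2]$, and is at least $1/6$ on $[-1,1]$. Hence

$$
\psi'(y)\ge\frac1{6\delta}-\frac1{\delta^2}\int_{-1}^1q\ge\frac1{8\delta}\qquad\text{for }|y|\le\delta. \tag{A2}
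$$

Now let $v\in[-\delta/4,0]$. By Lemma 2(a), only the shallow pair contributes to $p_\phi(r,v)-p_\phi(-r,v)$. It has probability $\alpha\delta/104$. Let $N(z)$ be the conditional expectation of $\phi(\mathbf c)$ given that this pair is drawn. At $z=\pm r$, its two lines differ by at most $4Jr=4J^2\delta$. Lemma 1 and Equation (6) give

$$
\left|N(z)-E\left[\psi\left(v+(1-2/m)J(z-\zeta)\right)\right]\right|\le\frac{288LJ^4\delta^2}{\log(m+1)}\le\frac{J^2}{50}.
$$

The argument of $\psi$ lies in $[-\delta,\delta]$. Since $m\ge3$, it increases by at least $2J^2\delta/3$ as $z$ moves from $-r$ to $r$. By Equation (A2),

$$
N(r)-N(-r)\ge\frac{J^2}{12}-\frac{J^2}{25}\ge\frac{J^2}{24}.
$$

Therefore, $p_\phi(r,v)-p_\phi(-r,v)\ge\alpha Jr/2496$. By Equation (A1), raising $v$ by $\eta$ increases $p_\phi(-r,v)$ by at most $9\alpha Jr/25600$, which is smaller. ■

### A4: Proof of Proposition 1

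We use the standard device of bounding the gradient of a convex function by a difference quotient. Write $\ell=\ell(\mathbf c(\mathbf x,\boldsymbol\xi))$. This function is convex in $\mathbf x$, with $c\le\ell\le c+\kappa$ and $\|\nabla_x\ell\|\le A$. Put $\sigma_s=\sigma((\ell+s)/\mu)$. Differentiating under the expectation gives

$$
t\nabla p_{t,\mu}(\mathbf x)=E[(\sigma_t-\sigma_0)\nabla_x\ell],\qquad\partial_s\bar g(\mathbf x,s)=E[\sigma_s]-\alpha .
$$

Let $0\le s\le1/2$. Then $\Pr\{|c+s|\le a\}\le2Aa$ for all $a>0$. This follows from Assumption 2 if $a<1/2$ and is trivial otherwise. Moreover, $|\sigma_s-1\{c+s>0\}|\le\min\{1,e^{(\kappa-|c+s|)/\mu}\}$. Integrating and using $\mu\le\kappa/\log2$, we obtain

$$
E\left|\sigma_s-1\{c+s>0\}\right|\le2A(\kappa+\mu)\le5A\kappa. \tag{A3}
$$

Set $\mathbf w=\mathbf x'-\mathbf x$ and $\tau=\sqrt{\kappa t}\le t$. Let $\chi=1\{-t<c\le0\}$ and $\Delta=c(\mathbf x+\tau\mathbf w,\boldsymbol\xi)-c(\mathbf x,\boldsymbol\xi)$. Then $E[\chi]\le At$ and $|\Delta|\le A^2\tau$. Convexity gives $\tau\nabla_x\ell^{\rm T}\mathbf w\le\Delta+\kappa$. Together with Equation (A3), this yields

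$$
t\nabla p_{t,\mu}(\mathbf x)^{\rm T}\mathbf w\le\frac{E[\chi\Delta]}\tau+\frac{At\kappa}\tau+10A^3\kappa. \tag{A4}
$$

The quantity $|\Pi_t(c+\Delta)-\Pi_t(c)-\chi\Delta|$ is at most $A^2\tau$, and it vanishes unless $c$ is within $A^2\tau$ of $0$ or $-t$. Its expectation is thus at most $4A^5\tau^2$. Since $E[\Pi_t(c)]=\int_0^tP(\mathbf x,-s)\,ds$, Assumption 2 gives

$$
\begin{aligned}
E[\chi\Delta]&\le\int_0^t[P(\mathbf x+\tau\mathbf w,-s)-P(\mathbf x,-s)]\,ds+4A^5\tau^2\\
&\le t\tau[\nabla p(\mathbf x)^{\rm T}\mathbf w+2A^3t]+4A^5\tau^2 .
\end{aligned}
$$

Substitute this into Equation (A4) and divide by $t$. The claim follows because $\tau/t=\kappa/\tau=\sqrt{\kappa/t}\ge\kappa/t$. ■

### A5: Proof of Theorem 3

Every feasible $(\mathbf x,t)$ has $t>0$, because $\bar g(\mathbf x,0)=\kappa$. Put $t'=\min\{t,1\}$. Since $g(\mathbf x,0)=0$ and $g(\mathbf x,t)\le0$, convexity gives

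$$
g(\mathbf x,t')\le0. \tag{A5}
$$

(a) If the multiplier of $\bar g\le0$ is zero, then $\mathbf x$ minimizes $h$ on $X$ and $R(\mathbf x)=0$. Otherwise, $\bar g(\mathbf x,t)=\partial_t\bar g(\mathbf x,t)=0$. Then $\bar g(\mathbf x,\cdot)\ge0$, and so $g(\mathbf x,\cdot)\ge-2\kappa$.

By Assumption 4, $g(\mathbf x,\cdot)$ is $1/A$-strongly convex on $[0,1]$. With Equation (A5), this gives

$$
-2\kappa\le g(\mathbf x,t'/2)\le-t'^2/(8A).
$$

Hence $t\le4\sqrt{A\kappa}\le1/2$ for small $\kappa$.

Next, Equation (A3), Assumption 2, and $\partial_t\bar g(\mathbf x,t)=0$ imply $|\partial_s\bar g(\mathbf x,s)|\le At+10A\kappa$ on $[0,t]$. Therefore,

$$
\kappa=\bar g(\mathbf x,0)-\bar g(\mathbf x,t)\le At^2+10A\kappa t .
$$

For small $\kappa$ we have $10At\le1/2$, and so $t\ge\sqrt{\kappa/(2A)}\ge\kappa$. The point $\mathbf x$ is a KKT point of Problem $(\mathrm P_\mu)$ with $\varepsilon=t$. Theorem 2 now gives the claim.

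(b) If $t=\kappa^{1/3}$, apply Theorem 2. If $t>\kappa^{1/3}$, then $(\mathbf x,t)$ is a KKT point of Problem $(\mathrm P_\mu^o)$, and $t>4\sqrt{A\kappa}$ for small $\kappa$. By the proof of (a), its multiplier is zero and $R(\mathbf x)=0$.

(c) Put

$$
\beta=4\sqrt{\kappa/\alpha},\qquad\delta=160\beta,\qquad L=\frac{16}{\beta\mu},\qquad J=\frac{(\alpha\kappa)^{1/4}}{153600}.
$$

Equation (6) holds with equality, and $\delta\le1/10$ for small $\kappa$. Consider the hard instance with these $\delta$ and $J$, and take $A=4/\alpha$. The feasible set of Problem $(\mathrm P_\mu^o)$ is compact, because $\bar g\to\infty$ uniformly as $t\to\infty$. Let $\Phi$ be its projection on $X$.

By Equation (4), $g(\mathbf x,t)=\alpha t(2v+t)/8$ for $t\le1$. At $v=-\beta$ and $t=\beta$ this equals $-2\kappa$. Hence $(z,-\beta)\in\Phi$ for every $z$, by Equation (3). Taking $z=1$ proves the claim about global minimizers.

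Let $\mathbf x=(r,b)$ be the highest point of $\Phi$ on the line $z=r$, so that $b\in[-\beta,0]$. Choose $t$ with $\bar g(\mathbf x,t)\le0$. Equation (A5) gives $t'\le2\beta$, and thus $t\le2\beta$. By Equation (A3),

$$
0\ge\bar g(\mathbf x,t)\ge\kappa-t(\alpha\beta/4+5A\kappa).
$$

For small $\kappa$ we have $5At\le1/2$, and so $t\ge2\kappa/(\alpha\beta)=\beta/8$.

It follows that $\phi_{t,\mu}$ is an $L$-smooth surrogate. By Equations (2) and (5), its excess satisfies

$$
Q_{\mathbf W}(v)\le\alpha t/8+2\kappa/t\le5\alpha\beta/4\qquad\text{for }|v|\le2\delta,
$$

which implies Equation (7). Since $b\in[-\delta/4,0]$, Lemma 3 gives $p_{t,\mu}(-r,b+\eta)<p_{t,\mu}(r,b)\le\alpha$. Hence $\mathbf x_0=(-r,b+\eta)\in\Phi$.

Lemma 4 now yields a local minimizer on $\Phi$ with $h-\nu\ge J/4000\ge10^{-9}(\alpha\kappa)^{1/4}$. Together with any feasible $t$-component, it is a local minimizer of Problem $(\mathrm P_\mu^o)$.

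Finally, start Algorithm Smooth-SCA at $(\mathbf x_0,t)$. Consecutive iterates lie in a common convex subset of the feasible set, and the linear objective does not increase between them. The polygonal path through the iterates therefore projects into $\Phi\cap\{h\le h(\mathbf x_0)\}$, and the last statement of Lemma 4 applies. ■
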